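# WHEN TWO DIRECTIONS ARE EXACT FOR TRAINING RESPONSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A well-chosen plane represents a fixed window of gradient descent with normalized error $O(\eta^2)$. We determine how much better a plane can do. For a real-analytic loss with a strict local minimum, there are exactly three possibilities. The best plane has error $\Theta(\eta^2)$ from almost every initialization, error $\Theta(\eta^3)$ from almost every initialization, or zero error at every initialization and step size. The historical energy beyond rank two is correspondingly $\Theta(\eta^4)$, $\Theta(\eta^6)$, or zero. All three cases occur for strongly convex losses. For the gradient–curvature plane, the middle case is impossible and no minimum is needed. We then classify the losses with exact planes: up to a rigid motion, each depends only on two coordinates, or only on a squared norm and a Cartan–Münzner polynomial. Some of these planes are not explained by any rigid symmetry of the loss. Exact three-dimensional response also forces isoparametric structure. A two-layer linear network shows that this conclusion first fails in dimension four.

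## 1 INTRODUCTION

Trajectory compression replaces a sequence of parameter updates by a few directions. Anonymous (2027) shows that, over a fixed window of gradient descent (GD), nonzero transverse curvature forces every anchored line to have error $\Theta(\eta)$. The gradient–curvature plane and the historical top-two space both achieve $O(\eta^2)$. The result for lines is sharp, whereas the result for planes is only an upper bound. Our question is: *which losses allow a plane to do better, and by how much?*

One might expect a ladder of increasingly special losses, each cancelling one more Taylor coefficient. For analytic losses with a strict local minimum, that ladder has one intermediate rung. A plane can gain one order, even when GD is not planar. If it gains more on a set of initializations of positive measure, then every GD trajectory is exactly planar, for all step sizes and all horizons. The loss must then belong to a short list.

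That list comes from the classical theory of isoparametric submanifolds (Münzner, 1980; Terng, 1985). What we add is that a finite order of local compression accuracy forces this global geometry.

The paper proves three things.

- **A complete list of planar accuracy orders.** The best plane has order two, has order three, or is exact. The gradient–curvature plane has order two or is exact.
- **A classification of exact response.** Exact response in at most three dimensions forces an isoparametric loss.
- **Examples at the thresholds.** A strongly convex loss attains the intermediate order, and the classification fails in four dimensions.

## 2 Planar Error and Exact Response Spaces

Throughout, $L:\mathbb R^d\to\mathbb R$ is real-analytic and $d\ge3$. Write

$$g=\nabla L,\qquad A=\nabla^2L,\qquad B=D^2g,\qquad c=Ag,\qquad b=B(g,g).$$

A point is *regular* if $g\wedge c\ne0$, meaning that the gradient and transverse curvature are nonzero. We assume that some point is regular, so almost every point is. At a regular point, $V_2(x)=\operatorname{span}\{g,c\}$ is the gradient–curvature plane.

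**History and response.** We use the protocol of Anonymous (2027). Fix $P,H\ge3$ and run $\theta_{t+1}=\theta_t-\eta g(\theta_t)$. The rows of $U$ are the first $P$ updates. The anchor is $a=\theta_P$, and $\Delta_h=\theta_{P+h}-a$. Define

$$T_2=\frac{\sum_{j>2}\sigma_j(U)^2}{\|U\|_F^2},\qquad E(V)=\frac1H\sum_{h=1}^H\frac{\operatorname{dist}(\Delta_h,V)}{\|\Delta_h\|},\tag{1}$$

with $0/0=0$. Put

$$E_2^*=\min_{\dim V=2}E(V),\qquad E_K=E(V_2(a)).$$

The minimizing plane may depend on $\eta$ and on the whole future. The quantity $E(V)$ bounds from below the error of every predictor confined to $a+V$. All orders refer to $\eta\to0^+$, with constants depending on $L,\theta_0,P,H$.

**Exact spaces.** An affine subspace is *exact* if $g$ is tangent to it at each of its points. GD never leaves an exact subspace, whatever the step sizes. Nonempty intersections of exact subspaces are exact, so each $x$ lies in a smallest one, denoted $x+V(x)$. The *exact response dimension* is

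$$k(L)=\max_x\dim V(x).$$

A point attaining this maximum is *generic*. Since $V(x)$ contains $g$ and $c$, we have $k(L)\ge2$.

## 3 How Accurate Can a Plane Be?

**Allow every plane.**

**Theorem 1** (Three planar accuracy orders). *Suppose $L$ has a strict local minimum, possibly degenerate. Exactly one of the following holds.*

1. *For almost every $\theta_0$, $E_2^*=\Theta(\eta^2)$ and $T_2=\Theta(\eta^4)$.*
2. *For almost every $\theta_0$, $E_2^*=\Theta(\eta^3)$ and $T_2=\Theta(\eta^6)$.*
3. *$k(L)=2$. Hence $E_2^*=T_2=0$ for all $\theta_0,\eta,P,H$.*

*Case 1 holds if and only if some gradient-flow trajectory is not contained in a plane.*

The proof expands the volume spanned by three consecutive gradients. If its leading coefficient vanishes identically, the gradient flow is planar. Place the minimum at the origin. If the next coefficient also vanishes, the component of $A(x)x$ normal to the flow plane is conserved. This component tends to zero at the minimum, so it is zero throughout, which makes the plane exact (Appendices A.3 and A.4).

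**Proposition 2** (Every order occurs). *Positive-definite quadratics with at least three distinct eigenvalues are in case 1, and those with exactly two are in case 3. The loss*

$$L(x)=\sum_{i=1}^d\ell(x_i),\qquad \ell'(s+s^3)=s+3s^3,\tag{2}$$

*is real-analytic, satisfies $I\preceq\nabla^2L\preceq3I$, and is in case 2.*

Every gradient-flow trajectory of Equation 2 is exactly planar. Its historical tail is produced entirely by discretization.

**Use the gradient–curvature plane.** At a regular point, let $r_1$ and $r_2$ be the components of $Ac$ and $b$ normal to $V_2$, respectively.

**Theorem 3** (Second order or exact). *With no assumption on minima, every regular $\theta_0$ satisfies $E_K=\Gamma_H(\theta_0)\eta^2+O(\eta^3)$, where*

$$\Gamma_H=\frac1{12H\|g\|}\sum_{h=2}^H(h-1)\,\big\|2(h-2)r_1+(2h-1)r_2\big\|.\tag{3}$$

*Either $\Gamma_H>0$ almost everywhere, or $k(L)=2$ and $x+V_2(x)$ is exact at every regular $x$.*

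For the loss in Equation 2, the best plane therefore beats the gradient–curvature plane by a full order. This differs from lines, where reorientation changes only the leading constant (Anonymous, 2027).

## 4 Which Losses Have Exact Response Spaces?

A submanifold of $\mathbb R^d$ is *isoparametric* if its normal bundle is flat and its principal curvatures along parallel normal fields are constant. We use two classical results.

**Fact I** (Terng, 1985; Terng, 1987, Theorem 3.4). A connected isoparametric submanifold of codimension $k\ge1$ is an open part of a connected, closed, embedded, real-analytic one, $N$. This extension has a global parallel orthonormal normal frame $n(z):\mathbb R^k\to(T_zN)^\perp$. After a rigid motion, $N=N'\times\mathbb R^{d-p}$, where $N'$ is compact and lies in a sphere about the origin of $\mathbb R^p$.

The sets $\{z+n(z)y:z\in N\}$, for $y\in\mathbb R^k$, are the *parallel sets* of $N$.

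**Fact II** (Münzner, 1980; 1981; see Chi, 2020). A compact connected isoparametric hypersurface of a sphere about the origin of $\mathbb R^p$, $p\ge3$, determines a homogeneous polynomial $\Phi$ of degree $1,2,3,4$, or $6$. Its parallel sets in $\mathbb R^p$ are exactly the fibers of $v\mapsto(\|v\|^2,\Phi(v))$.

These $\Phi$ are the *Cartan–Münzner polynomials*. We call a loss *isoparametric of rank $k$* if it is constant on each parallel set of some $N$ as in Fact I.

**Theorem 4** (Exact response forces isoparametric structure). *An isoparametric loss of rank $k$ has $k(L)\le k$. Conversely, $L$ is isoparametric of rank $k(L)$ under either of these conditions:*

1. *$k(L)\le3$;*
2. *for one generic $x$, the restriction of $L$ to $x+V(x)$ has no nontrivial one-parameter group of rigid symmetries.*

The possible obstruction is a twisting of neighboring exact spaces. Symmetry of the Hessian turns any twist into a continuous symmetry of the restricted loss. In dimensions two and three, only a screw motion could supply one, and the resulting twist is incompatible with a globally defined loss (Appendices A.6–A.8).

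**Corollary 5** (Classification of exact planes). *The following are equivalent.*

1. *$k(L)=2$.*
2. *$E_K=o(\eta^2)$ on a set of initializations of positive measure.*
3. *After a rigid motion, for some function $F$,*

$$L(x)=F(x_1,x_2)\qquad\text{or}\qquad L(x)=F\big(\|v\|^2,\Phi(v)\big),\tag{4}$$

*where $v=(x_1,\dots,x_p)$, $3\le p\le d$, and $\Phi$ is a Cartan–Münzner polynomial.*

*If $L$ has a strict local minimum, these are also equivalent to each of the following.*

4. *$T_2=o(\eta^6)$ on a set of initializations of positive measure.*
5. *The first three updates are linearly dependent on a set of pairs $(\theta_0,\eta)$ of positive measure.*

Degrees one and two give functions of a coordinate and a norm, or of two block norms. Degree three includes functions of the eigenvalues of a traceless symmetric $3\times3$ matrix. Degree four includes functions of the singular values of a tall two-column matrix. It also includes the inhomogeneous families of Ozeki & Takeuchi (1975; 1976) and Ferus et al. (1981).

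**Proposition 6** (Boundaries of the classification).

1. *Some strongly convex quartic has $k(L)=2$, although for almost every $x$, the rigid symmetries of $L$ that fix $x$ have a common fixed space of dimension at least three.*
2. *For $u,v\in\mathbb R^m$ with $m\ge3$, the regularized two-layer linear network*

$$L(u,v)=\tfrac12(u^\top v-1)^2+\tfrac12\|u\|^2+\|v\|^2\tag{5}$$

*has $k(L)=4$ and is not isoparametric of any rank at most four.*

## 5 What Does a Small Tail Certify?

**The sharp threshold.** For an analytic loss with a strict local minimum, a tail of order $o(\eta^6)$ on a positive-measure set certifies planar training for all time. A tail of order $O(\eta^6)$ does not, even under strong convexity. Both statements concern rates, so neither gives a finite-tolerance test at one step size.

**Scope.** The results assume a fixed loss, exact gradients, and analyticity on all of $\mathbb R^d$. The minimum in Theorem 1 is used only to exclude finite orders beyond $\eta^3$. We do not know whether that hypothesis can be removed.

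## 6 Related Work

**Local trajectory compression.** Gur-Ari et al. (2018) observe concentration of gradients in small subspaces. Álvarez-Vizoso et al. (2019) relate local singular values of a curve to its Frenet curvatures. The closest work, Anonymous (2027), proves $E_K=O(\eta^2)$ and $T_2=O(\eta^4)$ and allows for higher-order special cases. Theorems 1 and 3 determine which of those cases can occur on sets of positive measure.

**Invariant training subspaces.** Low-rank losses (Cosson et al., 2022) and parameter symmetries (Şimşek et al., 2021; Zhao et al., 2025) give sufficient conditions for confinement to a subspace. Dherin & Rosca (2024) characterize regions where gradient flow is straight with constant speed. Corollary 5 is a necessary and sufficient condition for planes. The fixed spaces underlying Equation 5 are standard examples of generalized sections (Gorodski et al., 2004).

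**Isoparametric rigidity.** Wang (1987) and Tkachev (2012) obtain isoparametric structure from equations for the gradient norm. Alexandrino (2004) treats analytic maps assumed to be integrable Riemannian submersions near their regular levels. Once planes are known to be exact, our last step is close to that result for the map $(L,\|g\|^2)$. The new steps derive exactness from finite-order accuracy and derive integrability in dimension three. We also use two standard tools: elementary differentials (Hairer et al., 2006) and the splitting tensor of a totally geodesic foliation (Ferus, 1970).

## 7 Conclusion

For analytic losses with a strict local minimum, a plane can improve on second-order accuracy by one order or become exact. Exactness forces the loss into the list in Equation 4. The isoparametric description extends to three response directions and fails at four. Classifying four-dimensional exact response remains open.

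## Reproducibility Statement

The paper contains no experiments. Appendix A proves every result. Beyond textbook material, it uses Facts I and II, the existence of inhomogeneous isoparametric hypersurfaces, and the Łojasiewicz gradient inequality.

## A PROOFS OF THE EXACT RESPONSE RESULTS

We write $D_XY$ for the directional derivative of $Y$ along $X$. We repeatedly use that an analytic function on a connected domain is identically zero if it vanishes on a set of positive measure.

### A.1 Smallest exact spaces

Let $\mathcal T$ be the smallest set of vector fields that contains $g$ and contains $D^jg[X_1,\dots,X_j]$ whenever $j\ge1$ and $X_1,\dots,X_j\in\mathcal T$. Then

$$V(x)=\operatorname{span}\{X(x):X\in\mathcal T\}.\tag{6}$$

Indeed, along an exact space, all derivatives of $g$ in tangent directions are tangent. By induction, so is every field in $\mathcal T$. Conversely, let $W$ be the span in Equation 6. It contains $g(x)$ and $D^jg(x)[w,\dots,w]$ for every $w\in W$. The Taylor series gives $g(x+w)\in W$ for small $w\in W$, and analyticity extends this to all of $W$.

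Generic points therefore form an open set with null complement. On that set, the orthogonal projector onto $V(x)$ is analytic.

**Lemma 7** (Closure of the plane). *If $g\wedge c\wedge Ac$ and $g\wedge c\wedge b$ vanish identically, then $x+V_2(x)$ is exact at every regular $x$, and $k(L)=2$.*

*Proof.* On the regular set, the fields

$$D_gg=c,\qquad D_cg=Ac,\qquad D_gc=Ac+b,\qquad [g,c]=b$$

all lie in $V_2$. Thus $AV_2\subset V_2$, and $D_g$ preserves sections of $V_2$. The remaining derivative is

$$D_cc=D_cD_gg=D_g(Ac)-Ab\in V_2.$$

So $V_2$ is involutive and is constant along its integral surfaces. The integral surface through $x$ is consequently an open part of $x+V_2(x)$. The gradient is tangent there, hence on the whole plane by analyticity. Some regular point is generic, which gives $k(L)=2$. ∎

### A.2 The gradient–curvature plane

We prove Theorem 3. Evaluate derivatives at the anchor. Finite induction gives $\Delta_j=-j\eta g+\binom j2\eta^2c+O(\eta^3)$, so

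$$g(a+\Delta_j)=g-j\eta c+\eta^2\Big(\tbinom j2Ac+\tfrac{j^2}2b\Big)+O(\eta^3).$$

Sum over $0\le j<h$ and multiply by $-\eta$. The component of $\Delta_h$ normal to $V_2(a)$ is

$$-\frac{h(h-1)}{12}\eta^3\big(2(h-2)r_1+(2h-1)r_2\big)+O(\eta^4).$$

The remainders are locally uniform. Since $\|\Delta_h\|=h\eta\|g\|+O(\eta^2)$ and $a=\theta_0+O(\eta)$, Equation 3 follows.

If $\Gamma_H=0$, the term $h=2$ gives $r_2=0$, and the term $h=3$ then gives $r_1=0$. If this happens on a set of positive measure, both wedges in Lemma 7 vanish identically, and the lemma applies. Conversely, $k(L)=2$ forces $r_1=r_2=0$ by Equation 6. ∎

### A.3 Three consecutive gradients

Put $G_j=g(\theta_j)$. Fix $j\ge1$, evaluate derivatives at $x=\theta_j$, and let $e=D^3g[g,g,g]$. Expanding $G_{j+1}=g(x-\eta g)$ and $G_{j-1}=g(x+\eta G_{j-1})$ gives

$$\begin{aligned}
G_{j+1}&=g-\eta c+\tfrac12\eta^2b-\tfrac16\eta^3e+O(\eta^4),\\
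G_{j-1}&=g+\eta c+\eta^2\big(Ac+\tfrac12b\big)+\eta^3\big(A^2c+B(g,c)+\tfrac12Ab+\tfrac16e\big)+O(\eta^4).
\end{aligned}$$

Note that $D_cc=A^2c+B(g,c)$. Define

$$J=D_gc=Ac+b,\qquad Q=D_cc+\tfrac12Ab.$$

Then $G_{j+1}-2G_j+G_{j-1}=\eta^2J+\eta^3Q+O(\eta^4)$. Wedging with $g\wedge(G_{j+1}-g)$ yields

$$G_{j-1}\wedge G_j\wedge G_{j+1}=-\eta^3W_3(\theta_j)-\eta^4W_4(\theta_j)+O(\eta^5),\tag{7}$$

with globally analytic coefficients

$$W_3=g\wedge c\wedge J,\qquad W_4=g\wedge c\wedge Q-\tfrac12\,g\wedge b\wedge J.$$

**Lemma 8** (Volume determines planar error). *Let $\theta_0$ be regular. If the wedge in Equation 7 has norm $\Theta(\eta^{r+1})$ for each fixed $j$, then $E_2^*=\Theta(\eta^r)$ and $T_2=\Theta(\eta^{2r})$.*

*Proof.* For a fixed block of at least three consecutive indices, put $\delta=\min_{\dim V=2}\max_j\operatorname{dist}(G_j,V)$.

Three consecutive rows have $\sigma_1=O(1)$, $\sigma_2=O(\eta)$, and $\sigma_3\le\sqrt3\,\delta$. The product of these singular values is the norm of the wedge. Hence $\delta=\Omega(\eta^r)$.

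By regularity, the pair $G_{j-1},G_j$ has singular values $\Theta(1)$ and $\Theta(\eta)$. Thus $G_{j+1}$ is within $O(\eta^r)$ of its span. The projection coefficients are bounded, because $G_{j+1}=2G_j-G_{j-1}+O(\eta^2)$. Finite induction places the whole block within $O(\eta^r)$ of the span of its first two members. So $\delta=\Theta(\eta^r)$.

Finally, $\sqrt{T_2}$ is comparable to $\delta$ for the history block. The error $E_2^*$ is comparable to $\delta$ for the future block, since $\Delta_h=-\eta\sum_{j<h}G_{P+j}$ and $\|\Delta_h\|=\Theta(\eta)$. ∎

### A.4 The conservation law

We prove Theorem 1. If $W_3\not\equiv0$, Equation 7 and Lemma 8 give case 1. If $W_3\equiv0$ but $W_4\not\equiv0$, they give case 2.

**Planar flow.** A gradient-flow trajectory has $\dot x=-g$, $\ddot x=c$, and $\dddot x=-J$. Thus planarity of all trajectories implies $W_3\equiv0$. Conversely, suppose $W_3\equiv0$. Near a regular point, $D_g$ preserves $V_2$, so $V_2$ is constant along the flow. By analyticity in time, the whole trajectory lies in the corresponding affine plane. A trajectory with no regular point is straight or stationary.

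It remains to show that $W_3\equiv W_4\equiv0$ implies $k(L)=2$. Below, $X\sim Y$ means that $X-Y\in V_2$ at the point in question.

**The second coefficient.** On the regular set, write $J=\alpha g+\gamma c$. Then $W_4=g\wedge c\wedge(Q+\gamma b/2)$. Since $b=J-Ac$,

$$Ab+\gamma b=\alpha c+\gamma J-A^2c\sim-A^2c.$$

The equation $W_4=0$ therefore becomes

$$2D_cc\sim A^2c.\tag{8}$$

**Planes through the minimum.** Put the strict local minimum at $0$. The Łojasiewicz inequality gives $|L-L(0)|^\vartheta\le C\|g\|$ nearby, for some $\vartheta\in(0,1)$. Hence $0$ is an isolated critical point and $L$ is a strict Lyapunov function. All nearby flow trajectories converge to $0$. Their planes contain $0$, so $x\in V_2(x)$ at all nearby regular points.

The wedge $x\wedge g$ cannot vanish on an open set, since $g\parallel x$ there would imply $c\parallel g$. We may thus choose a nonempty open set $\mathcal U$ of regular points, attracted to $0$, on which $V_2=\operatorname{span}\{x,g\}$. On $\mathcal U$, write

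$$c=\lambda x+\nu g,$$

with analytic coefficients and $\lambda\ne0$. Let $\mu$ be the component of $Ax$ normal to $V_2$. Applying $A$, $D_c$, and $A^2$ to this identity gives

$$Ac\sim\lambda\mu,\qquad D_cc\sim\lambda\nu\mu,\qquad A^2c\sim\lambda A^2x+\lambda\nu\mu.$$

Equation 8 now gives $A^2x\sim\nu\mu$. Differentiating the two expressions $c=Ag=\lambda x+\nu g$ in the direction $x$ gives

$$B(g,x)+A^2x\sim\nu\mu.$$

Hence $B(g,x)\sim0$, and

$$D_g(Ax)=B(g,x)+c\sim0.\tag{9}$$

**Exactness.** Follow the flow from a point of $\mathcal U$, and let $\Pi$ project onto its fixed plane. By Equation 9, $(I-\Pi)A(x(t))x(t)$ is constant for small $t$. By analyticity it is constant for all $t\ge0$. It tends to zero because $x(t)\to0$.

Thus $\mu=0$ on $\mathcal U$. Both $Ac$ and $b=J-Ac$ then lie in $V_2$ on $\mathcal U$. Analyticity and Lemma 7 give $k(L)=2$. The three cases are mutually exclusive, and case 1 is equivalent to $W_3\not\equiv0$. ∎

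### A.5 Attainment of the three orders

We prove Proposition 2. For a quadratic, $W_3=g\wedge Ag\wedge A^2g$, which is generically nonzero when there are at least three distinct eigenvalues. With two eigenvalues, center the minimum at $0$. The two eigencomponents of any point then span an exact space.

For Equation 2, the map $s\mapsto s+s^3$ is an analytic diffeomorphism of $\mathbb R$, and

$$\ell''(s+s^3)=\frac{1+9s^2}{1+3s^2}\in[1,3).$$

Write $x=v+v^3$, with all operations coordinatewise. Gradient flow becomes $\dot v=-v$, so

$$x(t)=e^{-t}v(0)+e^{-3t}v(0)^3.$$

Every flow trajectory is planar, which excludes case 1. Moreover,

$$g=v+3v^3,\qquad c=v+9v^3,\qquad Ac=-3v+27v^3+\frac{4v}{1+3v^2}.$$

The functions $1$, $z$, and $(1+3z)^{-1}$ are linearly independent on any three distinct positive values of $z$. So $g,c,Ac$ are generically independent, which excludes case 3. Theorem 1 leaves case 2. ∎

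### A.6 Variation of exact spaces

Let $k=k(L)$. If $k=d$, Theorem 4 holds with $N$ a point, so assume $k<d$. Fix a generic $x$, write $V=V(x)$, and let $\Pi$ be the projector field onto $V(\cdot)$ near $x$. For $y\in V$ and $w\in V^\perp$, define

$$F(y)=L(x+y),\qquad C(y)w=(D_w\Pi)y,\qquad M(y)=I+C(y).$$

Differentiating $\Pi^2=\Pi$ shows that $C(y)$ maps $V^\perp$ to itself. Put

$$\mathcal D=\{y:\dim V(x+y)<k\},\qquad Z=\{y:\det M(y)=0\}.$$

The exact spaces of $F$ correspond to the exact spaces of $L$ inside $x+V$. Therefore $\mathcal D$ is determined by $F$ and is invariant under its rigid symmetries. By Equation 6, $\mathcal D$ lies in the zero set of an analytic function that is nonzero at $0$. It thus has empty interior and meets each line through $0$ in a countable set.

**Lemma 9** (Singular set and twist). *We have $Z\subset\mathcal D$. Every matrix entry of*

$$\omega_y(\xi)=M(y)^\top C(\xi)-C(\xi)^\top M(y),\qquad y,\xi\in V,\tag{10}$$

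*equals $\langle K(y),\xi\rangle$ for an infinitesimal rigid motion $K$ preserving $F$.*

*Proof.* Fix $X\in\mathcal T$ and $w\in V^\perp$, and put $\Pi_t=\Pi(x+tw)$. For all $y\in V$ and small $t$, exactness gives

$$(I-\Pi_t)\,X(x+tw+\Pi_ty)=0.$$

Differentiating at $t=0$ gives

$$C\big(X(x+y)\big)=R_X(y)M(y),\qquad R_X(y)=(I-\Pi_0)DX(x+y)\big|_{V^\perp}.\tag{11}$$

By Jacobi's formula, the polynomial $q=\det M$ satisfies $D_Xq=q\operatorname{tr}R_X$. Near a point outside $\mathcal D$, finitely many fields $X$ form a frame, so $\nabla q=qY$ for an analytic field $Y$. If $q$ vanished at that point, uniqueness for linear ODEs along rays would make it vanish nearby. This contradicts $q(0)=1$. Hence $Z\subset\mathcal D$.

Each entry of Equation 10 is affine in $y$, and its bilinear part is antisymmetric in $(y,\xi)$. It therefore defines an infinitesimal rigid motion $K$. The operator $R_g$ is symmetric, so Equation 11 shows that $M^\top C(\nabla F)=M^\top R_gM$ is symmetric. Thus $\langle K,\nabla F\rangle=0$. ∎

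### A.7 No twist in dimensions two and three

**Lemma 10** (Vanishing twist). *If $k\le3$, then $\omega=0$ at every generic $x$.*

*Proof.* If a one-parameter group of translations preserves $F$, the hyperplanes perpendicular to it are exact. If a group of rotations preserves $F$, the lines through its center ($k=2$) or the planes through its axis ($k=3$) are exact. Each possibility contradicts $\dim V(x)=k$. Lemma 9 therefore settles $k=2$.

Let $k=3$. Every nonzero infinitesimal symmetry of $F$ must be a screw motion with nonzero pitch, and so has no zeros. The Lie algebra of these symmetries contains no translations, so it injects into $\mathfrak{so}(3)$ and has dimension $0$, $1$, or $3$. At a point with $\nabla F\ne0$, evaluation injects it into the plane $(\nabla F)^\perp$. Its dimension is thus at most one.

Suppose $\omega\ne0$. Then $C\ne0$ and

$$\omega_y(\xi)=\langle K(y),\xi\rangle S,$$

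where $S\ne0$ is constant and $K$ is a screw field. Call its axis vertical. Call a line *horizontal* if it is perpendicular to $K$ at one point, and hence at all its points. Horizontal lines form a three-dimensional family, with a one-dimensional family through each point.

**The set $Z$ contains a surface.** The direction of $K$ is not constant. We can therefore choose $y\notin Z$ and $\xi\perp K(y)$ with $C(\xi)\ne0$. Since $\omega_y(\xi)=0$, the nonzero matrix $C(\xi)M(y)^{-1}$ is symmetric. It has a real eigenvalue $\rho\ne0$, and then $y-\xi/\rho\in Z$.

The same argument applies to all nearby horizontal lines, so a three-dimensional family of them meets $Z$. The horizontal lines meeting the algebraic set $Z$ form a family of dimension at most $\dim Z+1$. Hence $\dim Z=2$.

**The set $Z$ contains a cylinder.** Take a smooth surface patch in $Z$. The field $K$ is tangent to it, since otherwise its flow would sweep out an open subset of $\mathcal D$. So $\det M$ vanishes on an arc of a helix off the axis, and by analyticity on the entire helix. Each vertical line of the surrounding circular cylinder meets that helix infinitely often. The polynomial $\det M$ therefore vanishes on the cylinder.

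**A cylinder is impossible.** On a patch of the cylinder where $M$ has constant rank, choose a smooth nonzero $w(y)\in\ker M(y)$. Let $\xi\ne0$ be tangent to the cylinder and perpendicular to $K(y)$. Differentiating $Mw=0$ gives $C(\xi)w\in\operatorname{range}M$. The identity $\omega_y(\xi)w=0$ gives $M^\top C(\xi)w=0$. Together these force $C(\xi)w=0$, so $y+\mathbb R\xi\subset Z$.

The direction $\xi$ is not vertical, because the pitch is nonzero. It is unchanged when $y$ moves vertically. The resulting lines fill an open strip of the tangent plane at $y$, so $\det M$ vanishes on that plane. Varying $y$ gives infinitely many distinct planes in the zero set of a nonzero polynomial, a contradiction. ∎

### A.8 Isoparametric structure

**Sufficiency in Theorem 4.** Suppose $L(z+n(z)y)$ is independent of $z\in N$. For small $y$, the derivative of $z\mapsto z+n(z)y$ maps $T_zN$ onto itself. Hence $g(z+n(z)y)\perp T_zN$. Analyticity in $y$ makes the whole affine normal space exact. These spaces cover $\mathbb R^d$, because every point has a nearest point on the closed set $N$. Thus $k(L)\le k$.

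**Necessity in Theorem 4.** We first note that $\omega=0$ for all base points near some generic $x$. Under condition 1, this is Lemma 10. Under condition 2, the absence of infinitesimal symmetries persists near $x$. Otherwise, unit-norm infinitesimal symmetries on nearby exact spaces would have a subsequence converging to one on $x+V(x)$. Lemma 9 then gives $\omega=0$.

The constant and linear parts of Equation 10 now show that the operators $C(\xi)$ are symmetric and commute. For sections $w,w'$ of $V^\perp$ and $\xi\in V$,

$$\langle D_ww',\xi\rangle=-\langle w',C(\xi)w\rangle.\tag{12}$$

So symmetry of all $C(\xi)$ is equivalent to integrability of $V^\perp$. Let $N_0$ be a small connected integral manifold through $x$. Its shape operators are $-C(\xi)$. They commute, so the Ricci equation makes its normal bundle flat. Choose a parallel orthonormal normal frame $n(z)$.

For any $y\in\mathbb R^k$, the derivative of $z\mapsto z+n(z)y$ takes values in $V(z)^\perp$. By exactness, $g(z+n(z)y)\in V(z)$. Consequently,

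$$L(z+n(z)y)=F(y)\qquad(z\in N_0,\ y\in\mathbb R^k),\tag{13}$$

where $n(x)$ identifies $V(x)$ with $\mathbb R^k$. In these coordinates, $\mathcal D$ is independent of $z$.

Fix $y\ne0$. By Lemma 9, every nonzero eigenvalue $\rho$ of $C_z(n(z)y)$ satisfies $-y/\rho\in\mathcal D$. The ordered eigenvalues are therefore continuous functions on the connected manifold $N_0$ with countable range. They are constant, so $N_0$ is isoparametric. Fact I extends it to $N$, and analyticity extends Equation 13 to $N$. ∎

**Proof of Corollary 5.** Theorem 3 gives the equivalence of statements 1 and 2. By Theorem 4, statement 1 holds exactly when $L$ is isoparametric of rank two. In Fact I, $N'$ is then either a point in $\mathbb R^2$ or an isoparametric hypersurface of a sphere. Fact II identifies the parallel sets and gives Equation 4, in both directions.

With a strict local minimum, Theorem 1 makes statement 4 equivalent to statement 1. Statement 1 implies statement 5. Conversely, $G_0\wedge G_1\wedge G_2$ is analytic in $(\theta_0,\eta)$, so statement 5 makes it identically zero. Equation 7 gives $W_3\equiv W_4\equiv0$, and Appendix A.4 gives statement 1. ∎

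### A.9 Boundary examples

We prove Proposition 6.

**Planes without symmetry.** Ozeki & Takeuchi (1975; 1976) and Ferus et al. (1981) construct quartic Cartan–Münzner polynomials $\Phi$ whose regular level hypersurfaces in the sphere are not orbits of any orthogonal group. For small $\varepsilon>0$,

$$L(x)=\tfrac12\|x\|^2+\|x\|^4+\varepsilon\Phi(x)$$

is strongly convex. Writing $L_4$ for its quartic part, the lowest-order term of $g\wedge c$ is $3x\wedge\nabla L_4=3\varepsilon\,x\wedge\nabla\Phi\not\equiv0$. So regular points exist, and Corollary 5 gives $k(L)=2$.

Every rigid symmetry fixes the unique minimizer $0$ and preserves $\Phi$. An orbit of codimension two would be open and closed in a connected regular fiber of $(\|x\|^2,\Phi)$, contradicting inhomogeneity. All orbits of this compact symmetry group thus have codimension at least three. Almost every point lies on a principal orbit. There, the stabilizer fixes the normal space of the orbit pointwise, which proves part 1.

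**Dimension four.** For Equation 5, put

$$X=[u\ \ v],\qquad \Sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \Lambda=\operatorname{diag}(1,2),\qquad r=u^\top v-1.$$

Then $g(X)=X(r\Sigma+\Lambda)$, so $\{XR:R\in\mathbb R^{2\times2}\}$ is exact and $k(L)\le4$.

Almost every $X$ has rank two and satisfies $\langle g\Sigma,g\rangle\ne0$. Fix such an $X$, and let $Y\in V(X)$. By exactness, the coefficients of $t^3,t^2,t$ in $g(X+tY)$ lie in $V(X)$. They are

$$\tfrac12\langle Y\Sigma,Y\rangle Y\Sigma,\qquad \langle X\Sigma,Y\rangle Y\Sigma+\tfrac12\langle Y\Sigma,Y\rangle X\Sigma,\qquad rY\Sigma+\langle X\Sigma,Y\rangle X\Sigma+Y\Lambda.$$

The quadratic form $\langle Y\Sigma,Y\rangle$ is nonzero on a dense subset of $V(X)$. The first coefficient therefore shows that $V(X)$ is closed under right multiplication by $\Sigma$. The second gives $X\Sigma\in V(X)$, hence $X\in V(X)$. The third gives closure under $\Lambda$. Since $\Sigma$ and $\Lambda$ generate all $2\times2$ matrices, $V(X)=\{XR\}$ and $k(L)=4$.

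Theorem 4 excludes isoparametric rank below four. If the rank were four, the normal spaces near $N$ would agree with $V$ at generic points. Then $V^\perp$ would be integrable there, with the parallel sets as leaves, and Equation 12 would make every $C(\xi)$ symmetric.

However, $V(X)^\perp$ consists of the matrices $W$ whose columns are perpendicular to $u$ and $v$, and it is nonzero because $m\ge3$. Differentiating the section $X\mapsto XR$ gives $C(XR)W=WR$. This operator is not symmetric when $R$ is not symmetric, a contradiction. ∎
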